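# The Exact Complexity of Observation Robustness for POMDP Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Kraske, Ho, Rossi, Lahijanian and Sunberg ask how far the observation model of a POMDP can be perturbed before a given finite-state controller loses a prescribed amount of value. They approximate this radius in polynomial time for history-dependent (non-sticky) perturbations and in exponential time for static (sticky) ones.

**Objectives:** We seek the exact radius and the precise boundary of tractability for the sticky variant.

**Methods:** We sort controllers into three types, *aligned*, *opposed* and *independent*, by a polynomial-time linear-algebraic criterion. The main lower bound uses a multiplication gadget that reads each variable only twice.

**Results:** The non-sticky radius can be computed exactly in polynomial time. For the discounted infinite horizon, the two radii agree on all POMDPs if and only if the controller is aligned. For every fixed strongly connected controller, the sticky problem is in P, coNP-complete or ∀ℝ-complete, according to its type. In the last case it is ∀ℝ-hard even to distinguish radius 1 from an arbitrarily small radius. All three cases occur with at most three nodes. With a finite horizon, the problem is either trivial or ∀ℝ-complete.

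**Conclusions:** The complexity of sticky robustness is determined for every strongly connected controller.

## 1 Introduction

Suppose that an inspection station rejects a part after two consecutive failed measurements. Its designer would like to know how much sensor error this rule tolerates. The rule needs only three memory nodes, so one might expect the question to be easy. We show that, as the environment varies, it is as hard as deciding universal sentences over the reals.

Kraske et al. [1] formalize the question as the Policy Observation Robustness Problem. They define a sticky radius $\delta_S$ and a non-sticky radius $\delta_{NS}\le\delta_S$. Their Robust Interval Search finds either radius up to a chosen tolerance (Theorems 2 and 5 of [1]). It takes polynomial time for $\delta_{NS}$ and at most exponential time for $\delta_S$ (Propositions 4–6 of [1]). They leave open when the radii are close and whether the sticky problem has more efficient algorithms.

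We strengthen these results as follows.

1. The radius $\delta_{NS}$ can be computed exactly, as an algebraic number, in polynomial time (Theorem 1).
2. Theorem 3 of [1] reduces nature's dependence on histories to dependence on controller nodes. We characterize the controllers for which, over an infinite horizon, the dependence on nodes can be removed as well. For them $\delta_S$ is also exactly computable in polynomial time (Theorem 2).
3. For every other strongly connected controller, the sticky problem is coNP-complete or ∀ℝ-complete, and we determine which. Exponential dependence on the number of parameters is then necessary under the Exponential Time Hypothesis (Theorem 3).
4. With a finite horizon, the sticky problem is ∀ℝ-complete for every strongly connected controller whose actions depend on its observations (Theorem 4).

### 1.1 Related Work

*Static and Dynamic Uncertainty*

Static and dynamic adversaries are equally strong against stationary policies in rectangular robust MDPs [2]. In POMDPs they can differ [3, 1]. Grand-Clément, Si and Wang [4] relate dynamic programming for robust MDPs to the existence of one model that minimizes several backups simultaneously. The sufficiency half of Theorem 2 uses this principle. Our contribution there is a necessary and sufficient condition on the controller.

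*Complexity of Robust Evaluation*

At a given radius, interval Markov chains [5] can be evaluated in polynomial time; see [6]. Non-rectangular evaluation is NP-hard [7]. Building on encodings of polynomials in parametric models [8], Engelen et al. [9] and Suilen and Pérez [10] prove ∀ℝ-completeness of policy comparison and evaluation for general polytopic uncertainty. These are the closest lower bounds to ours. The lower bound sketched in Proposition 4 of [1] likewise appeals to general parametric chains.

The polynomial encodings reuse a parameter in every monomial that contains it. That is impossible with a fixed controller, because an observation probability is shared only among nodes with the same action, and there may be just two. We show that two occurrences suffice (Corollary 1).

*Techniques*

Our tests are those used in equivalence checking of automata [11] and, with actions and observations exchanged, in predictive state representations [12]. We also use homing words [13]. The opposed case follows the rank-one and Max-Cut arguments familiar from interval matrices [14]. Subtracting one square from a sum of penalties is an idea of Schaefer and Štefankovič [15].

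### 1.2 Outline

Section 2 fixes notation, and Section 3 defines the problem and the controller types. Section 4 develops the tools for the reductions. Sections 5 and 6 treat the non-sticky and sticky variants. Two longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 POMDPs and Finite-State Controllers

A POMDP $(S,A,O,T,Z_0,R,\gamma,b_0)$ has finite state, action and observation sets and rational data in binary. The horizon $d$ is either infinite, with $\gamma<1$, or a positive integer in unary, with $\gamma\le1$.

A controller $\pi=(N,n_0,\alpha,\tau)$ has an action map $\alpha:N\to A$ and an update $\tau:N\times O\to N$. All nodes are reachable from $n_0$. The partial updates allowed in [1] can be completed arbitrarily, since the missing transitions are never used. A controller is *strongly connected* if every node can reach every other.

### 2.2 Evaluation of Controllers

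For an observation function $Z$ and $V\in\mathbb R^{S\times N}$, put, with $a=\alpha(n)$,
$$(\Phi_ZV)(s,n)=R(s,a)+\gamma\sum_{s'}T(s'|s,a)\sum_o Z(o|a,s')\,V(s',\tau(n,o)).\tag{1}$$
The value function $V_Z$ is $\Phi_Z^d0$ for finite $d$, and the fixed point of $\Phi_Z$ otherwise. The value of the policy is $J(Z)=\sum_sb_0(s)V_Z(s,n_0)$.

### 2.3 Complexity Background

The class ∀ℝ consists of the problems that reduce in polynomial time to the truth of universal sentences over the reals. It lies between coNP and PSPACE, and its complement class is ∃ℝ. We use three known results.

- **(F1)** Deciding whether a rational homogeneous quartic is nonnegative everywhere is ∀ℝ-complete, even for biquadratic forms [16, Theorem 2.3].
- **(F2)** Unweighted Max-Cut is NP-complete [17]. Under the Exponential Time Hypothesis (ETH), it has no algorithm subexponential in the number of vertices plus edges, by sparsification [18] and the standard linear-size reduction.
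- **(F3)** Let an algebraic number in $[0,1]$ have degree at most $D$ and height at most $H$. Its minimal polynomial can be computed in time $\mathrm{poly}(D,\log H)$ from an approximation with $\mathrm{poly}(D,\log H)$ correct bits [19].

## 3 Controller Types and Problem Statement

### 3.1 The Policy Observation Robustness Problem

Fix $\epsilon_p\ge0$, no larger than the smallest positive entry of $Z_0$. Let $\mathcal P_\delta(a,s')$ be the set of distributions $z$ on $O$ that vanish outside the support of $Z_0(\cdot|a,s')$ and on that support satisfy
$$\max\{Z_0(o|a,s')-\delta,\ \epsilon_p\}\le z_o\le Z_0(o|a,s')+\delta .$$
The ball $\mathcal B(\delta)$ is the product of these sets over all rows $(a,s')$. Given a rational $\Delta\ge0$, put $\theta=J(Z_0)-\Delta$. Following [1],
$$\delta_S=\max\{\delta\in[0,1]: J(Z)\ge\theta\text{ for all }Z\in\mathcal B(\delta)\}.$$
The radius $\delta_{NS}$ is defined in the same way, except that nature may choose new rows after each history.

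**Problem 1 (STICKY($\pi$)).** For a fixed controller $\pi$, given a POMDP, $\epsilon_p$, $\Delta$ and a rational $\delta$, decide whether $\delta\le\delta_S$.

Let $\Phi_\delta$ be (1) with the innermost sum minimized over $\mathcal P_\delta(a,s')$. By Theorem 3 of [1] and its proof, the worst non-sticky value function is $\Phi_\delta^d0$, or the fixed point of $\Phi_\delta$ if $d=\infty$. It is attained by rows that depend only on the node and, for finite $d$, the time. Both radii are true maxima, because a violating choice of rows still violates after a slight contraction towards $Z_0$.

Given a linear order on $O$, the *greedy row* starts from the lower bounds and assigns the remaining mass in that order, up to the upper bounds. It minimizes $\sum_oz_of(o)$ for every $f$ that is nondecreasing in the order [5]. Greedy rows are *basic*: at most one coordinate lies strictly between its bounds.

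### 3.2 Three Types of Controller

A *test* is a word $t=a_1o_1\cdots a_ko_k$ with $k\ge1$. Put $\psi_t(n)=1$ if the controller, started at $n$ and given $o_1,\dots,o_k$, plays $a_1,\dots,a_k$ as its first $k$ actions. Otherwise put $\psi_t(n)=0$. Thus
$$\psi_{ao}(n)=\mathbf 1[\alpha(n)=a],\qquad \psi_{aot}(n)=\mathbf 1[\alpha(n)=a]\,\psi_t(\tau(n,o)).\tag{2}$$
Let $\Lambda\subseteq\mathbb R^N$ be the span of all $\psi_t$. It contains the constants. Closing under (2) finds, in polynomial time, tests $t_1,\dots,t_\kappa$ whose functions $\psi_1,\dots,\psi_\kappa$ form a basis of $\Lambda$.

**Definition 1 (Controller Types).** The *response* of node $n$ to observations $o,o'$ is the linear functional on $\Lambda$ given by
$$D_n^{o,o'}f=f(\tau(n,o))-f(\tau(n,o')).$$
A *response pair* consists of two nonzero responses $D_{n_1}^{o,o'}$ and $D_{n_2}^{o,o'}$ with $\alpha(n_1)=\alpha(n_2)$. The controller is

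- *aligned* if the members of every response pair are equal;
- *opposed* if they are always equal up to sign, but the controller is not aligned;
- *independent* if some response pair is linearly independent.

An aligned controller is *blind* if all its responses are zero.

Responses take values in $\{0,\pm1\}$ on tests, so proportional nonzero responses are equal up to sign. Hence every controller has exactly one of the three types, and the type is computable in polynomial time. Table 1 summarizes the results.

**Table 1.** The sticky problem. Hardness assumes strong connectivity.

| Type | $\delta_S=\delta_{NS}$ always ($d=\infty$) | Infinite horizon | Finite horizon |
|---|---|---|---|
| Blind | yes | trivial | trivial |
| Aligned, not blind | yes | P | ∀ℝ-complete |
| Opposed | no | coNP-complete | ∀ℝ-complete |
| Independent | no | ∀ℝ-complete | ∀ℝ-complete |

**Example 1.** A controller is aligned if its next node depends only on the current action and observation. So is every controller with at most two nodes, since either the actions are distinct or $\Lambda$ contains only constants.

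Now let nodes 1 and 2 measure, with outcomes $+$ and $-$. Let node 3 take another action and return to node 1.

- With $\tau(1,+)=\tau(2,-)=3$ and $\tau(1,-)=\tau(2,+)=2$, the responses are $\pm(f(3)-f(2))$. The controller is opposed.
- With $\tau(1,+)=2$, $\tau(2,+)=3$ and $\tau(1,-)=\tau(2,-)=1$, we obtain the rule from the introduction. Here $\Lambda=\mathbb R^3$ and the responses are $f(2)-f(1)$ and $f(3)-f(1)$. The controller is independent.

**Lemma 1.** *For every sticky $Z$ and every state $s$, the function $V_Z(s,\cdot)$ lies in $\Lambda$.*

*Proof.* By (1) and (2), $\Phi_Z$ preserves this property. It holds for $0$ and passes to limits. ∎

## 4 General Reduction Framework: Scripts and Programs

### 4.1 Scripts

We describe POMDPs as finite-state *scripts*. At each step a script reads the controller's action, may toss rational coins and make a payment, and emits an observation. The POMDP state stores the script's memory and the emitted observation, and $R$ is the expected payment. The corresponding observation rows are deterministic, so they cannot be perturbed. To *stop* is to enter an absorbing state with zero reward.

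The only exceptions are the *shared states* $s_1,\dots,s_k$. Fix an action $a$ and observations $o\ne o'$. When $s_i$ is entered after action $a$, the observation is $o$ with probability $\frac12+x_i$ and $o'$ otherwise. Its rows for other actions are deterministic. In $s_i$ the script remembers nothing except $i$.

We take $\epsilon_p=0$ and a nominal point $x^{\rm nom}$ in the interior of the cube $C=[-\frac12,\frac12]^k$. Then $\mathcal B(\delta)=\{x\in C:\|x-x^{\rm nom}\|_\infty\le\delta\}$, and we write $J(x)$ for the value.

### 4.2 Read-Twice Programs

**Definition 2 (Program).** A *program* has gates $g=1,\dots,m$, a rational strictly upper triangular matrix $M$ and a rational vector $c$. Gate $g$ reads a variable $x_{i(g)}$, and each variable is read by one or two gates. The signals and the output are
$$w_g=x_{i(g)}\Big(1+\sum_{h<g}M_{hg}w_h\Big),\qquad F(x)=\sum_gc_gw_g .$$
The program is *antisymmetric* if, whenever distinct gates $g,g'$ read the same variable, $c_{g'}=-c_g$ and $M_{g'h}=-M_{gh}$ for all $h$.

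**Lemma 2 (Simulation).** *Fix a strongly connected controller, a rational $\gamma\in(0,1)$ and $d=\infty$. Suppose that the controller is independent, or that it is opposed and the given program is antisymmetric. In polynomial time one can construct a script with one shared state per variable, and rationals $\beta>0$ and $\sigma\in(0,1]$, such that*
$$J(x)=\beta F(\sigma x)\qquad\text{for all }x\in C.$$

The proof is in Appendix A. The two gates of a variable correspond to the two nodes of a response pair.

A program cannot copy a variable freely. The next lemma enforces products by a penalty that needs only two reads.

**Lemma 3 (Two Reads Suffice).** *From a rational homogeneous quartic $P$ one can construct in polynomial time a program, with a distinguished variable $x_0$, whose output $F$ satisfies:*

1. *if $P\ge0$ everywhere, then $F\ge0$ on $C$;*
2. *otherwise $F<0$ at points with $x_0=0$ arbitrarily close to the origin;*
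3. *$F=x_0^2$ when all other variables are zero.*

*Proof.* **The gadget.** For variables $c,p,z$, not necessarily distinct, take fresh variables $y,y'$ and put
$$\Gamma(c,p,z)=(1+c)(y-p)^2+(1-c)(y'-p)^2+(cy-z)(cy'-z).$$
This vanishes when $z=cp$ and $y=y'=p$. Write $e=cp-z$, $\mu=y-p$ and $\nu=y'-p$. For $|c|\le\frac12$, the last term satisfies
$$(e+c\mu)(e+c\nu)\ \ge\ e^2-\tfrac14(e^2+\mu^2)-\tfrac14(e^2+\nu^2)-\tfrac18(\mu^2+\nu^2).$$
The first two terms sum to at least $\frac12(\mu^2+\nu^2)$. Hence
$$\Gamma(c,p,z)\ge\tfrac12(cp-z)^2\quad\text{on }C.\tag{3}$$

**The polynomial.** Scale $P=\sum P_{ijkl}\xi_i\xi_j\xi_k\xi_l$ so that $\sum|P_{ijkl}|\le1$. The *main variables* are $x_0,r,q$ and all $\xi_i$, $z_{ij}$, $z_{ijkl}$. Put $\ell=\sum P_{ijkl}z_{ijkl}$ and
$$Q=\sum_{i,j}\Gamma(\xi_i,\xi_j,z_{ij})+\sum_{i,j,k,l}\Gamma(z_{ij},z_{kl},z_{ijkl})+\Gamma(r,r,q)+(\ell+q)^2,$$
$$F=18Q-q^2+x_0^2 .$$
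Property 3 is immediate.

For property 2, take an arbitrarily small $\xi$ with $P(\xi)<0$. Let $r=\sqrt{-P(\xi)}$ and $x_0=0$, and give the other variables their intended values. Then $Q=0$ and $F=-P(\xi)^2<0$. All coordinates tend to zero with $\xi$.

For property 1, fix a point of $C$ and let $\zeta=\sqrt{2Q}$. By (3), every gadget has $|cp-z|\le\zeta$, and also $|\ell+q|\le\zeta$. Thus
$$|z_{ijkl}-\xi_i\xi_j\xi_k\xi_l|\le\zeta+\tfrac\zeta2+\tfrac\zeta4\le2\zeta,$$
so $\ell\ge P(\xi)-2\zeta\ge-2\zeta$. It follows that $q\le3\zeta$. Also $q\ge r^2-\zeta\ge-\zeta$. Therefore $q^2\le9\zeta^2=18Q$ and $F\ge0$.

**The program.** Begin with one gate $x\cdot1$ for each main variable $x$. For each gadget define
$$u=y(1+c),\qquad v=y(u+y'+z),\qquad v'=y'(y'-2p-u+z),$$
and add these four gates in order:
$$u=y(1+c),\qquad y'=y'\cdot1,$$
$$u+v=y(1+c+u+y'+z),\qquad y'+v'=y'(1+y'-2p-u+z).$$
They read each of $y,y'$ twice. The linear span $\mathcal S$ of the signals so far contains the main variables and all $u,y',v,v'$. Expansion gives
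$$\Gamma(c,p,z)=v+(1-c)v'-z(y'+u-z)-2p(u-p).$$
The remaining terms of $F$ are quadratic forms in the main variables. Hence $F=\ell_*+\sum_xx\,\ell_x$, where $x$ ranges over the main variables and $\ell_*,\ell_x\in\mathcal S$.

Finally, add a second gate $x(1+\ell_x)$ for each main variable. Subtracting the first gate of $x$ gives $x\,\ell_x$. So $F$ is a linear combination of signals. ∎

## 5 Exact Solution of the Non-Sticky Problem Variant

### 5.1 Computing the Radius

**Theorem 1.** *The radius $\delta_{NS}$ is algebraic, of degree at most $|S||N|$ if $d=\infty$ and at most $d$ otherwise. Its minimal polynomial and an isolating interval can be computed in polynomial time, with the controller and $\gamma$ part of the input.*

*Proof.* For rational $\delta$, the worst value is computable exactly in polynomial time. For finite $d$, perform $d$ greedy backups. For $d=\infty$, maximize $\sum V(s,n)$ subject to $V\le\Phi_\delta V$. Dualizing the inner minimizations makes this a linear program of polynomial size, as in [6]. Thus we can test whether $\delta_{NS}=1$, and bisection gives polynomially many bits of $\delta_{NS}$ in polynomial time.

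Suppose $\delta^*=\delta_{NS}<1$. Take $\delta_j>\delta^*$ decreasing to $\delta^*$, and for each $j$ a worst-case choice of greedy rows. In such a row, every coordinate but one equals $0$, $\epsilon_p$ or $Z_0(o|a,s')\pm\delta_j$. The last coordinate is one minus the sum of the others. There are finitely many such patterns, so we may assume that all $j$ use the same ones.

Replace $\delta_j$ in these patterns by an indeterminate $\delta$. The transition probabilities on $S\times N$ become affine in $\delta$, and the value becomes a quotient $p(\delta)/q(\delta)$.

- For $d=\infty$, take $q=\det(I-\gamma T_\delta)$, where $T_\delta$ is the transition matrix. By Cramer's rule both degrees are at most $|S||N|$.
- For finite $d$, take $q=1$. Then $\deg p\le d$.

At $\delta^*$ the rows lie in $\mathcal P_{\delta^*}$ by continuity. Hence $q(\delta^*)\ne0$ and $p(\delta^*)/q(\delta^*)\ge\theta$. But $p(\delta_j)/q(\delta_j)<\theta$ for all $j$. So $p-\theta q$ is a nonzero polynomial that vanishes at $\delta^*$.

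Clear denominators and expand the determinants or matrix products. The coefficients have polynomial bit length, uniformly over patterns. By Mignotte's factor bound, so do those of the minimal polynomial of $\delta^*$. Now (F3) recovers that polynomial. Its distinct roots are at least $2^{-\mathrm{poly}}$ apart, so polynomially many bisection steps isolate $\delta^*$. ∎

### 5.2 When the Two Variants Agree

**Theorem 2.** *Let $d=\infty$.*

1. *If $\pi$ is aligned, then on every POMDP and at every radius some sticky $Z$ attains the worst non-sticky value. Hence $\delta_S=\delta_{NS}$, and Theorem 1 computes $\delta_S$.*
2. *If $\pi$ is not aligned, then for all rational $\gamma\in(0,1)$ and $\eta\in(0,\frac12)$ there is an instance with $\delta_{NS}=\eta$ and $\delta_S=1$.*

*Proof.* (1) Choose $Z\in\mathcal B(\delta)$ minimizing $\sum_{s,n}V_Z(s,n)$. Fix a row $(a,s')$ and let $f=V_Z(s',\cdot)$, which lies in $\Lambda$ by Lemma 1.

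Write $o\prec o'$ if $D_n^{o,o'}f<0$ for some node $n$ with action $a$. By alignment, every node $n'$ with action $a$ then has $D_{n'}^{o,o'}f\le0$. If $n$ witnesses $o\prec o'$, and $o'\prec o''$, then
$$D_n^{o,o''}f=D_n^{o,o'}f+D_n^{o',o''}f<0.$$
So $\prec$ is a strict partial order. Along a linear extension of it, all the functions $o\mapsto f(\tau(n,o))$ with $\alpha(n)=a$ are nondecreasing. One greedy row therefore minimizes all their expectations.

These rows form a sticky $Z'$ with $\Phi_{Z'}V_Z=\Phi_\delta V_Z\le V_Z$. Monotonicity of $\Phi_{Z'}$ gives $V_{Z'}\le\Phi_\delta V_Z\le V_Z$. By the choice of $Z$, equality holds throughout. Thus $V_Z$ is the fixed point of $\Phi_\delta$.

(2) Take a response pair $D_1\ne D_2$, at nodes $n_1,n_2$ with action $a$ and observations $o,o'$. The pair is opposite or independent, so some rational $f=\sum_lf_l\psi_l$ has $D_1f=1$ and $D_2f=-1$.

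Use one shared state $s_1$. From it the script runs a uniformly random basis test $t_l$. If the test is passed, it pays $\kappa f_l\gamma^{-|t_l|}$ at the next step, where $|t_l|$ counts observations. It then stops. Thus $V(s_1,\cdot)=f$.

For $j=1,2$, choose an observation word of length $\ell_j$ leading from $n_0$ to $n_j$, and let $L>\max(\ell_1,\ell_2)$ be an integer. With probability $\frac12\gamma^{L-\ell_j-1}$, the script starts by emitting word $j$ and then enters $s_1$. With the remaining probability it stops.

If nature uses deviation $x^{(j)}$ at $n_j$, the value is a constant plus $\frac12\gamma^L(x^{(1)}-x^{(2)})$. The sticky loss is zero, and the worst non-sticky loss is $\gamma^L\min(\delta,\frac12)$. Take $x^{\rm nom}=0$ and $\Delta=\gamma^L\eta$. ∎

## 6 Complexity of the Sticky Problem Variant

### 6.1 Upper Bounds

**Lemma 4.** *The sticky problem is in ∀ℝ. For opposed controllers and $d=\infty$ it is in coNP. Both statements hold with the controller part of the input.*

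*Proof.* For the first statement, quantify universally over $Z$ and the value vectors, one per step if $d$ is finite. Require that $Z\in\mathcal B(\delta)$ and the Bellman equations imply $J\ge\theta$.

For the second, it suffices to find a minimizer of $J$ whose rows are all basic. Such a minimizer has polynomial bit length and certifies any violation.

Choose a minimizer $Z$ with as many coordinates at their bounds as possible. Suppose that a row $(a,s^*)$ has two coordinates $o,o'$ strictly between their bounds. Let $Z_t$ move mass $t$ from $o'$ to $o$. The admissible $t$ form a closed interval with $0$ in its interior.

Since $\pi$ is opposed, there is a linear functional $D$ on $\mathbb R^N$ such that each node $n$ with action $a$ has $D_n^{o,o'}=\varepsilon_nD$ on $\Lambda$, where $\varepsilon_n\in\{0,\pm1\}$. Set $\varepsilon_n=0$ for the other nodes. Put $V_t=V_{Z_t}$, $\ell(V)=D(V(s^*,\cdot))$ and $q(s,n)=\gamma\varepsilon_nT(s^*|s,a)$. By Lemma 1,
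$$V_t=\Phi_ZV_t+t\,\ell(V_t)\,q,\qquad\text{so}\qquad V_t=V_0+t\,\ell(V_t)\,h.$$
Here $h=(I-\gamma T_Z)^{-1}q$, and $T_Z$ is the transition matrix on $S\times N$. Applying $\ell$ gives $\ell(V_t)(1-t\ell(h))=\ell(V_0)$. Hence, for some constant $K$ and all small $t$,
$$J(Z_t)-J(Z)=\frac{Kt}{1-t\,\ell(h)}.$$
Minimality forces $K=0$. The function $J(Z_t)$ is rational in $t$, so it is constant on the whole interval. An endpoint gives a minimizer with more coordinates at their bounds, a contradiction. ∎

### 6.2 Infinite Horizon

**Theorem 3 (Trichotomy).** *Fix a strongly connected controller $\pi$, a rational $\gamma\in(0,1)$ and $d=\infty$.*

1. *If $\pi$ is aligned, STICKY($\pi$) is in P.*
2. *If $\pi$ is opposed, STICKY($\pi$) is coNP-complete.*
3. *If $\pi$ is independent, STICKY($\pi$) is ∀ℝ-complete. For every rational $\eta\in(0,\frac12)$, it is ∀ℝ-hard to distinguish $\delta_S=1$ from $\delta_S<\eta$, even with $\Delta>0$.*

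*In cases 2 and 3, ETH excludes running time $2^{o(k)}\cdot\mathrm{poly}(\text{input size})$, where $k$ is the number of free observation probabilities.*

*Proof.* The upper bounds follow from Theorem 2 and Lemma 4.

Given a graph, use a gate $x_u\cdot1$ for each vertex, with output weight $0$. For each edge $e=uv$, use gates $y_e(1+x_u)$ and $y_e(1+x_v)$ with output weights $1$ and $-1$. These two gates feed no others, so the program is antisymmetric. Its output is
$$F=\sum_{e=uv}y_e(x_u-x_v).$$
A multilinear function attains its minimum over a box at a vertex. So the minimum of $F$ on $[-\delta,\delta]^k$ is $-2\delta^2$ times the size of a maximum cut.

Apply Lemma 2, and take $x^{\rm nom}=0$, $\delta=\frac14$ and $\Delta=2\beta\sigma^2\delta^2K$. Then $\delta\le\delta_S$ exactly when every cut has at most $K$ edges. Here $k$ is the number of vertices plus edges. By (F2), this proves coNP-hardness and the ETH bound in cases 2 and 3.

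In case 3, apply Lemmas 3 and 2 to a quartic $P$. Let $x^{\rm nom}$ have $x_0=\eta$ and all other coordinates zero, and put $\Delta=J(x^{\rm nom})=\beta\sigma^2\eta^2$. Then $\theta=0$.

If $P\ge0$, then $J\ge0$ on $C$, so $\delta_S=1$. Otherwise $J$ is negative at a point with $x_0=0$ and all other coordinates smaller than $\eta$ in absolute value. That point lies in $\mathcal B(\eta)$, so $\delta_S<\eta$. Now use (F1). ∎

In case 3, therefore, $\delta_S$ cannot be approximated in polynomial time within any constant factor, or within any fixed additive error below $\frac12$, unless P = ∀ℝ.

**Corollary 1.** *Consider parametric Markov chains with transition labels that are constants, $p$ or $1-p$, where each parameter $p\in[0,1]$ occurs at no more than two states. Deciding whether some valuation makes a reachability probability smaller than a given rational is ∃ℝ-complete.*

*Proof.* Membership is standard [8]. For hardness, take an instance from case 3. Form the chain on $S\times N$, split each step into a state transition and an observation, and keep the reachable part. The script of Appendix A enters $s_i$ only from two nodes, so $p_i=\frac12+x_i$ occurs at no more than two states.

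Rescale the rewards affinely into $[0,1]$. Before each state transition, terminate with probability $1-\gamma$, and on termination enter the target with probability equal to the current reward. The reachability probability is then an increasing affine function of $J$. ∎

The number two is optimal unless P = ∃ℝ: with one state per parameter, the problem is ordinary MDP reachability.

### 6.3 Finite Horizon

With a finite horizon, the remaining time acts as additional memory, and alignment no longer helps.

**Theorem 4.** *Fix a strongly connected controller $\pi$ and a rational $\gamma\in(0,1]$, and let the horizon be given in unary. If $\pi$ is blind, then $\delta_S=1$ on every instance. Otherwise STICKY($\pi$) is ∀ℝ-complete, and the gap statement of Theorem 3(3) holds.*

The proof is in Appendix B.

## 7 Conclusion and Future Work

The non-sticky radius is exactly computable in polynomial time. For strongly connected controllers over an infinite horizon, and assuming P ≠ NP, the sticky problem is tractable precisely when it coincides with the non-sticky one.

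Theorems 1 and 2 and Lemma 4 hold for all controllers. Our hardness proofs need to steer the controller back to earlier nodes, so the classification of controllers with transient nodes remains open. The proofs also use the support-preserving ball of [1]. It would be useful to know what changes when every nominal row has full support.

## A Proof of Lemma 2

**Locating the controller.** Merge nodes on which all tests agree. This preserves the policy, strong connectivity and the type. So we may assume that any two nodes produce different action sequences on some observation word.

Choose an observation word $\mathbf h$ that maximizes the number of distinct action sequences over all starting nodes. Suppose that two nodes produced the same actions on $\mathbf h$ but ended at different nodes. Appending a word that distinguishes those end nodes would increase the number. Hence, after emitting $\mathbf h$, the script knows the current node from the actions it has read.

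Put $L=\max_l|t_l|+|\mathbf h|+|N|$, a constant, and $\beta=\gamma^L/(2m)$.

**Gates.** Fix a response pair $D_1,D_2$, at nodes $n_1,n_2$ with action $a$ and observations $o,o'$. Take it linearly independent if $\pi$ is independent, and with $D_2=-D_1$ if $\pi$ is opposed.

Assign node $n_1$ to the first gate of each variable and $n_2$ to its second gate, if there is one. Write $n(g)$ and $D_{(g)}$ for the node and response of gate $g$, and put
$$\mu_g(f)=\tfrac12f(\tau(n(g),o))+\tfrac12f(\tau(n(g),o')).$$
Let $V$ be the value function of the script constructed below, at a point $x\in C$, and let $V_i=V(s_i,\cdot)$. For $i=i(g)$, the expected value on entering $s_i$ from $n(g)$ is
$$U_g=\mu_g(V_i)+x_iD_{(g)}V_i.\tag{4}$$

**Routing.** Suppose that the script knows the current node and that $t\le L-|N|$ steps have passed since the start or the last shared state. Strong connectivity gives a word of length $\ell<|N|$ leading to $n(g)$.

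To *dispatch to $g$ with weight* $p\in[0,1]$, the script proceeds with probability $p\gamma^{L-t-\ell-1}$ and otherwise stops. If it proceeds, it emits this word and then enters $s_{i(g)}$. Discounted to the beginning of the $t$ steps, the dispatch contributes $p\gamma^LU_g$.

Let $e=\sum_le_l\psi_l$ and $f_h=\sum_lf_{hl}\psi_l$, for $h=1,\dots,m$, have rational coefficients with $|f_{hl}|\le1/\kappa$. From a shared state $s_i$, the script can do the following.

1. Draw a gate $h$ and an index $l$ uniformly.
2. Run test $t_l$, record its result $b\in\{0,1\}$, and emit $\mathbf h$. This takes $t=|t_l|+|\mathbf h|$ steps.
3. Pay $\kappa e_lb\gamma^{-t}$ and dispatch to $h$ with weight $(1+\kappa f_{hl}b)/2$.

If the controller is at node $n$ in state $s_i$, then $b=\psi_l(n)$. Averaging over $h$ and $l$ gives
$$V_i=e+\beta\sum_h(1+f_h)U_h.\tag{5}$$
This uses $O(m)$ states for each $i$.

**Choosing the coefficients.** We choose rational $\lambda_g\in\Lambda$ from a fixed finite set.

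- If $g$ is the only gate of its variable, require $D_{(g)}\lambda_g=1$.
- If $g<g'$ share a variable and $\pi$ is independent, take $\lambda_g,\lambda_{g'}$ dual to $D_1,D_2$.
- If $g<g'$ share a variable and $\pi$ is opposed, take $\lambda_{g'}=-\lambda_g$ with $D_1\lambda_g=\frac12$.

Let $E_{gh}=\mu_g(\lambda_h)$ if $i(g)=i(h)$, and $E_{gh}=0$ otherwise. This matrix records the unwanted contribution of the first term of (4), which we now cancel. With $\mathbf 1$ the all-ones vector, define
$$K=(I+\sigma ME)^{-1}\sigma M(I-\beta\mathbf 1\mathbf 1^\top),\qquad \tilde c=(I+\sigma ME)^{-1}\sigma c.$$
In the maximum row-sum norm, $\sigma\|M\|\|E\|\le\frac12$ implies that the inverse exists and $\|K\|\le3\sigma\|M\|$. At $s_i$, use (5) with
$$e=\sum_{g:\,i(g)=i}\tilde c_g\lambda_g,\qquad f_h=\beta^{-1}\sum_{g:\,i(g)=i}K_{gh}\lambda_g.$$
Choose $\sigma\in(0,1]$ so small that $\sigma\|M\|\|E\|\le\frac12$, all $|f_{hl}|\le1/\kappa$, and every entry of $\mathbf 1^\top EK$ has absolute value at most $\frac12$. A sufficiently small constant multiple of $1/(m(1+\|M\|))$ works. All these numbers have polynomial bit length and are independent of $x$.

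**The values solve the program.** Put $Y=\tilde c+KU$ and $W=U-\beta\mathbf 1\mathbf 1^\top U-EY$. The definitions of $K$ and $\tilde c$ give
$$Y=\sigma(c+MW).\tag{6}$$
Equation (5) becomes
$$V_i=\beta\mathbf 1^\top U+\sum_{g:\,i(g)=i}Y_g\lambda_g.$$
For $i=i(g)$ it follows that $\mu_g(V_i)=\beta\mathbf 1^\top U+(EY)_g$.

We also have $D_{(g)}V_i=Y_g$. For a single gate, and in the independent case, this follows from the choice of $\lambda_g$, since responses vanish on constants. In the opposed case, antisymmetry and (6) give $Y_{g'}=-Y_g$ for the other gate $g'$ of the variable. So $D_{(g)}V_i=\frac12(Y_g-Y_{g'})=Y_g$.

Let $X=\mathrm{diag}(x_{i(g)})$. By (4) and (6), $W=XY=\sigma X(c+MW)$. Since $M$ is strictly upper triangular,
$$\mathbf 1^\top W=\sum_{r\ge1}\ \sum_{g_1<\dots<g_r}\sigma^r\,x_{i(g_1)}M_{g_1g_2}x_{i(g_2)}\cdots M_{g_{r-1}g_r}x_{i(g_r)}\,c_{g_r}=F(\sigma x).$$
The last equality is the expansion of Definition 2.

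**The initial state.** We have $\mathbf 1^\top W=\rho^\top U-\mathbf 1^\top E\tilde c$, where $\rho^\top=(1-\beta m)\mathbf 1^\top-\mathbf 1^\top EK$. Since $\beta m\le\frac12$, all entries of $\rho$ lie in $[0,\frac32]$.

At the start the node $n_0$ is known. The script pays $-\beta\mathbf 1^\top E\tilde c$, draws $g$ uniformly, and dispatches to $g$ with weight $\rho_g/2$. Then $J(x)=\beta\mathbf 1^\top W=\beta F(\sigma x)$. ∎

## B Proof of Theorem 4

If $\pi$ is blind, then $\Phi_ZV$ is independent of $Z$ whenever all $V(s,\cdot)$ lie in $\Lambda$. By Lemma 1 and induction on the horizon, $J$ is constant, so $\delta_S=1$.

Suppose that $\pi$ is not blind. Membership in ∀ℝ is Lemma 4. Given a quartic $P$, the polynomial $F=P(\xi)+x_0^2$ has the three properties in Lemma 3. We construct a script and a polynomially bounded horizon with $J=\beta F$ for some $\beta>0$. The end of the proof of Theorem 3 then applies with $\sigma=1$.

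**Rounds.** There are a node $n$, observations $o,o'$ and a test $t$ with $\psi_t(\tau(n,o))=1$ and $\psi_t(\tau(n,o'))=0$. Use $a=\alpha(n)$ and $o,o'$ for the shared states. Form the word consisting of $o$, the observations of $t$, and a word leading back to $n$. Let $L$ be its length.

An *idle round* emits this word. An *$i$-round* enters $s_i$ in place of the first letter, runs $t$, stops if the test fails, and otherwise finishes the word. Started at $n$, an $i$-round survives with probability $z_i=\frac12+x_i$, and then ends at $n$.

**Encoding monomials by durations.** Number the variables $1,\dots,k$. Write $F=\sum_\mu c_\mu z^\mu$, where $\mu$ ranges over the multisets of size at most four with $c_\mu\ne0$. Put $B=5k^4$ and
$$\omega_i=B^4+iB^3+i^2B^2+i^3B+i^4,\qquad \omega(\mu)=\sum_{i\in\mu}\omega_i.$$
If $|\mu|\le4$, the base-$B$ digits of $\omega(\mu)$ are $|\mu|$ and the first four power sums of $\mu$. These determine $\mu$ by Newton's identities, and $\omega(\mu)<5B^4$. Larger multisets have $\omega\ge5B^4$. So for $|\mu|\le4$ and any multiset $\nu$,
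$$\omega(\nu)=\omega(\mu)\iff\nu=\mu.\tag{7}$$

**The script.** Let $H=10B^4$. Put $e_\mu=0$ if $c_\mu>0$, and $e_\mu=1$ otherwise. The script first leads the controller to $n$, in $\ell$ steps. It draws $\mu$ with a probability $q_\mu$ specified below and runs $H-2\omega(\mu)-e_\mu$ idle rounds. It then enters a hub, where it chooses uniformly among $k+2$ options.

- Option $i\in\{1,\dots,k\}$: run one $i$-round and $2\omega_i-1$ idle rounds, then return to the hub.
- Exit $e\in\{0,1\}$: run $e$ idle rounds, pay $(-1)^e$, pay $-(-1)^e/\gamma$ one step later, and stop.

After $s_i$ the script needs to remember only $i$, as required. Take $d=\ell+HL+1$. The horizon and the number of states are polynomial in $k$.

**The value.** The two discounted payments cancel, or both fall beyond the horizon, unless the first is made at time $d-1$. That happens when exactly $H$ rounds precede it. If $\nu$ is the multiset of options chosen before exit $e$, this condition reads
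$$2\omega(\nu)+e=2\omega(\mu)+e_\mu.$$
By parity and (7), it is equivalent to $e=e_\mu$ and $\nu=\mu$. With $N_\mu$ the number of distinct orderings of $\mu$, we get
$$J(x)=\gamma^{d-1}\sum_\mu q_\mu N_\mu(k+2)^{-|\mu|-1}(-1)^{e_\mu}z^\mu.$$
Choose $q_\mu$ proportional to $|c_\mu|(k+2)^{|\mu|}/N_\mu$. Then $J=\beta F$, where $\beta>0$ is rational and has polynomial bit length. ∎
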